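# The Critical Tolerance and the Sharp Iteration-Complexity of Spingarn's Partial Inverse Method with ε-Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Spingarn's partial inverse method for minimizing a convex function over a closed subspace $V$, with proximal steps computed by $\varepsilon$-subgradients up to a relative error $\sigma$. The known pointwise complexity bound requires $\sigma<1$ and blows up as $\sigma\to1$. We show that the method still converges at $\sigma=1$. For all $\sigma\in[0,1]$, the worst-case number of iterations needed to reach residual $\rho$ from distance $d_0$ has exact order
$$
\frac{d_0^2}{\rho^2}\,\min\left\{\frac1{1-\sigma^2},\ r,\ \frac{d_0^2}{\rho^2}\right\},\qquad r=\min\{\dim V,\dim V^\perp\}\ge1 .
$$
The method can cycle once $\sigma-1$ exceeds a quantity that is exponentially small in $r$. As applications, we obtain sharp bounds for Spingarn's operator splitting method and the optimal rate of asymptotic regularity of nonspreading mappings.

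## 1 Introduction

The partial inverse method of Spingarn [13] looks for a pair in the graph of a maximal monotone operator with one component in a subspace $V$ and the other in $V^\perp$. Inexact versions with relative errors were given by Ouorou [11] for convex functions and by Burachik, Sagastizábal and Scheimberg [4] for operators. Costa Lima and Marques Alves [5] placed such methods in the hybrid proximal extragradient (HPE) framework [12, 10] and derived their iteration-complexity for tolerances $\sigma<1$. They also showed that the error test underlying [4] can cause divergence when its parameter exceeds $1/\sqrt5$.

In the optimization instances considered in [5], the errors are $\varepsilon$-subgradient errors. The analysis replaces $\partial_\varepsilon f$ by the larger set $(\partial f)^\varepsilon$ and yields a pointwise bound with the factor $(1+\sigma)/(1-\sigma)$. In this paper we ask what is lost in that replacement. Where is the critical tolerance for $\varepsilon$-subgradients, and is the blow-up at $\sigma=1$ real?

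The answer depends on the subspace. The factor $(1-\sigma^2)^{-1}$ is real until it reaches either $r=\min\{\dim V,\dim V^\perp\}$ or the square root of the number of iterations. There it saturates. In particular, finite dimension *or* finite codimension of $V$ gives the rate $O(k^{-1/2})$ even at $\sigma=1$, where the Fejér inequality has no residual term left. When $r=\infty$, the rate at $\sigma=1$ is exactly $k^{-1/4}$, and every $\sigma>1$ admits cycles.

The closest earlier results, besides [5], are the following. For $\sigma=0$ the tight order $k^{-1/2}$ is known [7, 1]. Worst-case analyses of inexact proximal minimization, which corresponds to $r=0$, are developed in [2]. Suzuki [14] proved that nonspreading mappings [9] with bounded orbits are asymptotically regular; see also [8, Lemmas 2.5 and 4.6]. We observe that steps with $\sigma\le1$ are nonspreading, and our $k^{-1/4}$ upper bound is a quantitative form of his lemma. To our knowledge, the bound in terms of $r$, the matching lower bounds and the cycles are new.

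**Contents.** Section 2 fixes notation and reviews the method with enlargements. Section 3 treats $\sigma\le1$ and Section 4 treats $\sigma>1$. Section 5 contains the applications.

## 2 Background Materials and Notation

### 2.1 General Results and Notation

Throughout, $\mathcal H$ is a real Hilbert space, $V$ is a closed subspace, and $P_V,P_{V^\perp}$ are the orthogonal projectors. We put
$$r:=\min\{\dim V,\dim V^\perp\}\in\{0,1,\dots,\infty\},\qquad 1/0:=\infty .$$
For a proper closed convex function $f$ with conjugate $f^*$, the number $f(x)+f^*(u)-\langle x,u\rangle$ is nonnegative. It is at most $\varepsilon$ exactly when $u\in\partial_\varepsilon f(x)$. Matrix norms are spectral norms. We use three standard facts.

**Lemma 2.1.**

(a) A square matrix $X$ satisfies $|\operatorname{tr}X|\le\operatorname{rank}(X)\|X\|$.

(b) If all row and column sums of $(|X_{ij}|)$ are at most $c$, then $\|X\|\le c$.

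(c) A simple symmetric random walk started at $1$ avoids $0$ for $n$ steps with probability $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$.

### 2.2 On the Method with Enlargements

For a maximal monotone $T$, write $u\in T^\varepsilon(x)$ if $\langle u'-u,x'-x\rangle\ge-\varepsilon$ whenever $u'\in T(x')$. Algorithm 3 of [5] is Algorithm 1 below with $T^{\varepsilon_k}$ in place of $\partial_{\varepsilon_k}f$. In the notation of Section 3, it satisfies
$$\min_{k\le N}\|v_k\|^2\le\frac{1+\sigma}{1-\sigma}\,\frac{d_0^2}N\qquad(0\le\sigma<1).$$

**Remark 2.2.** With enlargements, convergence fails at $\sigma=1$ already on the line. Take $V=\mathcal H=\mathbb R$, $T(x)=2x$ and $z_k=(-1)^k/2$. Then $v_k:=z_{k-1}-z_k=-2z_k$ and
$$(2x-v_k)(x-z_k)=2x^2-\tfrac12\ge-\tfrac12v_k^2\qquad\forall x\in\mathbb R .$$
So this cycle passes the error test with $\sigma=1$.

## 3 The Partial Inverse Method up to the Critical Tolerance

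Let $f$ be proper, closed and convex. We consider the problem of finding $x,u$ such that
$$x\in V,\qquad u\in V^\perp,\qquad u\in\partial f(x).\tag{1}$$
The set $\mathcal S$ of sums $x+u$ of solutions is closed and convex [13]. We assume that it is nonempty.

> **Algorithm 1. Partial inverse method with $\varepsilon$-subgradients for (1)**
>
> (0) Choose $z_0\in\mathcal H$ and $\sigma\ge0$, and set $k=1$.
>
> (1) Find $\tilde x_k\in\mathcal H$ and $\varepsilon_k\ge0$ such that
> $$u_k:=z_{k-1}-\tilde x_k\in\partial_{\varepsilon_k}f(\tilde x_k),\tag{2}$$
> $$\varepsilon_k\le\tfrac{\sigma^2}2\|\tilde x_k-P_Vz_{k-1}\|^2.\tag{3}$$
> (2) Put
> $$z_k=P_V\tilde x_k+P_{V^\perp}u_k,\tag{4}$$
> increase $k$ by one and return to step 1.

*Remarks.* 1) The exact step, with $\varepsilon_k=0$, is always admissible. Any sequence of admissible steps is called a *run*.

2) The value $\sigma=1$ has a natural meaning. Let $\tilde x_k$ be the proximal point at $z_{k-1}$ of a convex model $\check f\le f$. Then (2) holds with $\varepsilon_k=f(\tilde x_k)-\check f(\tilde x_k)$, and (3) with $\sigma=1$ is the majorization test
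$$f(\tilde x_k)\le\check f(\tilde x_k)+\tfrac12\|\tilde x_k-P_Vz_{k-1}\|^2 .$$

3) Our lower bounds concern arbitrary admissible errors. For particular models more can be said. For instance, linearizing a smooth term gives an instance of the method of [6], which allows longer steps.

Put $d_0=\operatorname{dist}(z_0,\mathcal S)$ and
$$x_k=P_Vz_k,\quad y_k=P_{V^\perp}z_k,\quad a_k=x_{k-1}-x_k,\quad b_k=y_{k-1}-y_k,\quad v_k=z_{k-1}-z_k .$$
By (2) and (4),
$$\tilde x_k=x_k+b_k,\qquad u_k=a_k+y_k,\qquad v_k=a_k+b_k .\tag{5}$$
Thus $\|v_k\|^2=\|P_{V^\perp}\tilde x_k\|^2+\|P_Vu_k\|^2$ is the squared residual used in [5]. Condition (3) reads $\varepsilon_k\le\sigma^2\|v_k\|^2/2$.

**Theorem 3.1.** *Let $\sigma\le1$. In every run, $\{z_k\}$ converges weakly to a point of $\mathcal S$, and*
$$\|v_k\|^2\le\frac{4d_0^2}{\sqrt k}\qquad\forall k\ge1 .$$

Let $W_N(\sigma,V)$ be the least constant such that $\min_{k\le N}\|v_k\|^2\le W_N(\sigma,V)\,d_0^2$ for every $f$ and every run. The next theorem is our main result.

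**Theorem 3.2.** *Let $\sigma\in[0,1]$, $r\ge1$ and $N\ge1$, and put $\kappa=\min\{(1-\sigma^2)^{-1},\,r,\,\sqrt N\}$. Then*
$$\frac{\kappa}{13N}\le W_N(\sigma,V)\le\frac{10^4\,\kappa}N .$$

Solving for $N$ and rescaling gives the following.

**Theorem 3.3** (Iteration-complexity). *Let $\sigma\in[0,1]$, $r\ge1$ and $0<\rho\le d$. Over all $f$ and all runs with $d_0\le d$, the worst-case number of iterations needed to obtain $\|v_k\|\le\rho$, and hence $\varepsilon_k\le\rho^2/2$, is*
$$\Theta\left(\frac{d^2}{\rho^2}\min\left\{\frac1{1-\sigma^2},\ r,\ \frac{d^2}{\rho^2}\right\}\right),$$
*with absolute constants.*

These are pointwise statements. Ergodic averages obey different bounds [5].

### 3.1 Proof of Theorem 3.1

Fix a solution $(x^*,u^*)$ of (1). Replacing $f$ by $f(\cdot+x^*)-f(x^*)-\langle u^*,\cdot\rangle$ translates $z_k$ by $-(x^*+u^*)$ and leaves $v_k,\varepsilon_k$ unchanged. So we may assume $f(0)=0$ and $0\in\partial f(0)$. Then $f\ge0$ and $f^*\ge0$. Choosing the nearest solution, we also have $\|z_0\|=d_0$.

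Put $\Phi_k=f(\tilde x_k)+f^*(u_k)\ge0$. By (5),
$$M_{ij}:=f(\tilde x_i)+f^*(u_j)-\langle x_i,a_j\rangle-\langle b_i,y_j\rangle\ge0,\qquad M_{kk}\le\varepsilon_k,\tag{6}$$
$$S_{ij}:=M_{ij}+M_{ji}=\Phi_i+\Phi_j-\langle z_i,v_j\rangle-\langle z_j,v_i\rangle\ge0 .\tag{7}$$

**Lemma 3.4.** *If (2) and (4) hold, then for $i,j,k\ge1$,*
$$\|z_k\|^2+2\Phi_k=\|z_{k-1}\|^2+2M_{kk}-\|v_k\|^2 .\tag{8}$$
*If (3) also holds with $\sigma\le1$, then*
$$2\|z_i-z_j\|^2\le\|z_{i-1}-z_j\|^2+\|z_i-z_{j-1}\|^2 .\tag{9}$$

*Proof.* Expand $\|z_k+v_k\|^2$ and use $\langle z_k,v_k\rangle=\Phi_k-M_{kk}$ to get (8). The right side of (9) minus its left side is
$$2\langle z_i-z_j,v_i-v_j\rangle+\|v_i\|^2+\|v_j\|^2=2S_{ij}+(\|v_i\|^2-2M_{ii})+(\|v_j\|^2-2M_{jj})\ge0 .\qquad\square$$

*Proof of Theorem 3.1.* By (8), the distance from $z_k$ to any point of $\mathcal S$ is nonincreasing. Hence $\|z_i-z_j\|^2\le4d_0^2$.

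Start a random walk at $(i,j)=(k-1,k)$. At each step lower $i$ or $j$ by one, with equal probabilities. Stop when $i=j$ or after $k-1$ steps. By (9), $\|z_i-z_j\|^2$ is a submartingale, and it vanishes when $i=j$. Lemma 2.1(c), applied to $j-i$, gives $\|v_k\|^2\le4d_0^2/\sqrt k$.

Suppose a subsequence of $\{z_k\}$ converges weakly to $x+u$, with $x\in V$ and $u\in V^\perp$. By (5), $\tilde x_k\rightharpoonup x$ and $u_k\rightharpoonup u$ along it. Since $\Phi_k\le\langle z_k,v_k\rangle+\varepsilon_k\to0$, weak lower semicontinuity gives $f(x)+f^*(u)\le0=\langle x,u\rangle$. Thus $x+u\in\mathcal S$, and Opial's lemma gives weak convergence. $\square$

### 3.2 Proof of the Upper Bound in Theorem 3.2

Summing (8) gives $(1-\sigma^2)\sum_k\|v_k\|^2\le d_0^2$. Together with Theorem 3.1, this accounts for the first and third entries of $\kappa$. The second entry comes from the next proposition, which does not use the test (3).

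**Proposition 3.5.** *Let $1\le r<\infty$ and $N\ge2$, and suppose that (2) and (4) hold. Put $D^2=d_0^2+\sum_{k=1}^N\max\{0,\,2\varepsilon_k-\|v_k\|^2\}$. Then*
$$\min_{k\le N}\big(\|v_k\|^2-\varepsilon_k\big)\le\frac{4256\,r\,D^2}N .$$

The proof has two parts. First we show that a quarter of the steps $v_k$ satisfy a dimension-free Bessel inequality. Then we use a rank argument.

By (8), $\|z_k\|\le D$ for $0\le k\le N$ and $2\sum_{k=1}^N\Phi_k\le D^2$. We may assume $D>0$. Put $R_i=\sum_{j=1}^NS_{ij}$ for $1\le i\le N$, and $R_i=0$ for all other integers $i$. By (7),
$$\sum_iR_i=2N\sum_{k=1}^N\Phi_k-2\Big\langle\sum_{i=1}^Nz_i,\ z_0-z_N\Big\rangle\le5ND^2 .$$
Let $\lambda=20D^2$. Call $k\le N$ *good* if
$$R_{k-L+1}+\dots+R_k\le\lambda L\qquad\forall L\ge1 .\tag{10}$$
Take the largest bad index and an interval ending there that violates (10). Repeat to the left of that interval. This covers the bad indices by disjoint intervals of total length at most $\sum_iR_i/\lambda\le N/4$. So, with $n=\lfloor N/2\rfloor$, the set $I$ of good indices in $\{n+1,\dots,N\}$ has at least $N/4$ elements.

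**Lemma 3.6.** *For all real numbers $(\phi_k)_{k\in I}$,*
$$\Big\|\sum_{k\in I}\phi_kv_k\Big\|^2\le328\,D^2\sum_{k\in I}\phi_k^2 .$$

*Proof.* The argument is a discrete weighted square function estimate. Extend $\phi$ by zero to $\mathbb Z$ and define
$$\phi^0=\phi,\qquad\phi^{t+1}_i=\tfrac12(\phi^t_i+\phi^t_{i+1}),\qquad\psi^t_i=\phi^t_{i+1}-\phi^t_i .$$
Each $\psi^t$ has zero sum and is supported in $[n-t,N]$. The $\psi^t$ obey the same averaging recursion, so their $\ell^2$ norms are nonincreasing. The identity $\|\phi^{t+1}\|^2+\frac14\|\psi^t\|^2=\|\phi^t\|^2$ gives
$$\sum_{t\ge0}\|\psi^t\|^2\le4\|\phi\|^2 .\tag{11}$$

For $0\le t\le n$, put $g_t=\sum_i\psi^t_iz_i$. Then $g_0=\sum_k\phi_kv_k$, and $g_{t+1}=g_t+\frac12\sum_i\psi_i^tv_i$ for $t<n$. Since $\psi^t$ has zero sum, (7) yields
$$\|g_t\|^2-\|g_{t+1}\|^2\le-\Big\langle g_t,\sum_i\psi_i^tv_i\Big\rangle=\frac12\sum_{i,j}S_{ij}\psi^t_i\psi^t_j\le\frac12\sum_iR_i(\psi^t_i)^2 .$$
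The last step uses that $S$ is symmetric with nonnegative entries. By (11),
$$\|g_n\|^2\le(N+1)D^2\|\psi^n\|^2\le\frac{4(N+1)}{n+1}D^2\|\phi\|^2\le8D^2\|\phi\|^2 .$$
Hence
$$\|g_0\|^2\le8D^2\|\phi\|^2+\frac12\sum_{t\ge0}\sum_iR_i(\psi^t_i)^2 .\tag{12}$$

Group the times into blocks $t=m-1+s$, where $m=1,2,4,\dots$ and $0\le s<m$. By Jensen's inequality,
$$(\psi_i^{t})^2\le\sum_{l=0}^s2^{-s}\binom sl(\psi^{m-1}_{i+l})^2 .$$
Since $\sum_{s\ge l}2^{-s}\binom sl=2$, block $m$ contributes to the double sum in (12) at most
$$2\sum_j(\psi^{m-1}_j)^2\,(R_{j-m+1}+\dots+R_j).$$
If $\psi_j^{m-1}\ne0$, some $k\in I$ lies in $[j,j+m]$. Then (10) with $L=2m$ bounds the last bracket by $2m\lambda$. So block $m$ contributes at most
$$4m\lambda\|\psi^{m-1}\|^2\le8\lambda\sum_{\lfloor m/2\rfloor\le t<m}\|\psi^t\|^2 .$$
These ranges of $t$ are disjoint. By (11), the double sum in (12) is at most $32\lambda\|\phi\|^2=640D^2\|\phi\|^2$, which proves the lemma. $\square$

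*Proof of Proposition 3.5.* Let $G^a$ and $G^b$ be the Gram matrices of $(a_k)_{k\in I}$ and $(b_k)_{k\in I}$. They are positive semidefinite, and their sum is the Gram matrix of $(v_k)_{k\in I}$. By Lemma 3.6, both have norm at most $328D^2$.

Suppose first that $\dim V^\perp=r$. Then $\operatorname{tr}G^b\le328rD^2$ by Lemma 2.1(a). Every index in $I$ is at least $2$, so we may define, for $i,j\in I$,
$$\Delta_{ij}:=M_{ij}-M_{i-1,j}=\langle a_i,a_j\rangle+\big[f(\tilde x_i)-f(\tilde x_{i-1})\big]-\langle b_i-b_{i-1},y_j\rangle .$$
This formula shows that $G^a-\Delta$ has rank at most $r+1$.

Since $0\le M_{ij}\le S_{ij}$, the absolute sum of row $i$ of $\Delta$ is at most $R_i+R_{i-1}$, and that of column $j$ is at most $2R_j$. Both are at most $2\lambda$ by (10), so $\|\Delta\|\le40D^2$. Also $\Delta_{kk}\le\varepsilon_k$ by (6). Therefore
$$\operatorname{tr}G^a\le\sum_{k\in I}\varepsilon_k+368(r+1)D^2 .$$
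Adding the two trace bounds gives $\sum_{k\in I}(\|v_k\|^2-\varepsilon_k)\le1064\,rD^2$. The claim follows because $|I|\ge N/4$.

If instead $\dim V=r$, exchange the roles of $G^a$ and $G^b$ and use
$$M_{ij}-M_{i,j-1}=\langle b_i,b_j\rangle+\big[f^*(u_j)-f^*(u_{j-1})\big]-\langle x_i,a_j-a_{j-1}\rangle .\qquad\square$$

When $\sigma\le1$, we have $D=d_0$ and $\varepsilon_k\le\|v_k\|^2/2$. Thus $W_N\le8512\,r/N$ for $N\ge2$. The case $N=1$ is covered by Theorem 3.1. $\square$

### 3.3 Proof of the Lower Bound in Theorem 3.2

Let $\{\zeta_k\}_{k\in\mathbb Z}$ be a periodic sequence in a Euclidean space $\mathcal E$. We associate with it
$$w_k=\zeta_{k-1}-\zeta_k,\qquad q_k=\|w_k\|^2,\qquad A_{ij}=-\langle\zeta_i,w_j\rangle-\langle\zeta_j,w_i\rangle .$$
With $K_{ij}=\langle\zeta_i,\zeta_j\rangle$, we have
$$A_{ij}=2K_{ij}-K_{i-1,j}-K_{i,j-1}=\langle w_i,w_j\rangle+K_{ij}-K_{i-1,j-1}.\tag{13}$$
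The next lemma uses the usual interpolation by a maximum of affine functions; cf. [15].

**Lemma 3.7.** *Let $\{c_k\}$ be a periodic real sequence with $A_{ij}+c_i+c_j\ge0$ for all $i,j$. In $\mathcal E\times\mathcal E$, put*
$$V=\mathcal E\times\{0\},\quad z_k=(\zeta_k,\zeta_k),\quad\tilde x_k=(\zeta_k,w_k),\quad u_k=(w_k,\zeta_k),\quad f=\max_j\{\langle\cdot,u_j\rangle-c_j\}.$$
*Then (1) is solvable, and (2) and (4) hold with $\varepsilon_k=A_{kk}+2c_k$ and $\|v_k\|^2=2q_k$. In particular, this is a run if $A_{kk}+2c_k\le\sigma^2q_k$ for all $k$.*

*Proof.* The identities in (2) and (4) are immediate. Since $\langle\tilde x_i,u_j\rangle=-A_{ij}$, we have $f(\tilde x_k)\le c_k$. Also $f^*(u_k)\le c_k$, so the inclusion in (2) holds.

The mean of the $u_j$ over a period lies in $V^\perp$. Hence the finite polyhedral function $f$ is bounded below on $V$ and attains its minimum there. The optimality condition is (1). $\square$

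An example built on subspaces of $V$ and $V^\perp$ extends to $\mathcal H$ by composing $f$ with the orthogonal projector onto their sum. Under direct sums of examples, both $\varepsilon_k$ and $\|v_k\|^2$ add. We combine two examples.

*The simplex cycle.* Let $p\ge2$, $\tau>0$ and $\mathcal E=\{\xi\in\mathbb R^p:\sum_i\xi_i=0\}$. Put $w_k=\tau(e_k-\frac1p\mathbf 1)$, with indices modulo $p$. Let $\{\zeta_k\}$ be the unique $p$-periodic sequence with these steps and mean zero.

By uniqueness, the cyclic shift of coordinates sends $\zeta_k$ to $\zeta_{k+1}$. So (13) gives $A_{ij}=\langle w_i,w_j\rangle\ge-\tau^2/p$. Lemma 3.7 applies with $c_k=\tau^2/(2p)$ and yields
$$\varepsilon_k=\tau^2,\qquad\|v_k\|^2=2\tau^2(1-1/p),\qquad\|z_k\|^2=\|z_0\|^2\le p\tau^2/2 .\tag{14}$$
For the last bound, note that $\zeta_0$ is the mean of the vectors $\zeta_0-\zeta_k$, $0\le k<p$, whose squared norms are $\tau^2k(p-k)/p\le p\tau^2/4$. The $u_j$ have mean zero and the $c_j$ are equal, so $0\in\partial f(0)$. Here $\dim V=\dim V^\perp=p-1$.

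*The rotation.* This is the classical example of two lines [3, 1]. In $\mathbb R^2$, let $V$ be the first axis and let $f$ be the indicator of a line through $0$ at angle $\theta$ to $V$. The exact step is $\cos\theta$ times a rotation through the angle $\theta$, and $\|v_k\|=\sin\theta\,\|z_{k-1}\|$. With $\sin^2\theta=1/N$ and $\|z_0\|=1$,
$$\varepsilon_k=0,\qquad\|v_k\|^2=\frac1N\Big(1-\frac1N\Big)^{k-1}\ge\frac1{eN}\qquad(k\le N).\tag{15}$$

**Proposition 3.8.** *Under the assumptions of Theorem 3.2, there are $f$ with $0\in\partial f(0)$ and a run with $z_0\ne0$ such that $\|v_k\|^2\ge\kappa\|z_0\|^2/(13N)$ for all $k\le N$.*

*Proof.* If $\kappa<2$, the rotation suffices. Otherwise put $p=\lfloor\kappa\rfloor$. Then
$$2\le p\le r,\qquad p\ge2\kappa/3,\qquad p^2\le N,\qquad\sigma^2\ge1-1/p .$$
Take the direct sum of the rotation and the simplex cycle with $\tau^2=p/(6eN)$. It needs $p$ dimensions in each of $V$ and $V^\perp$. For $k\le N$, (14) and (15) give $\|v_k\|^2\ge2\tau^2(1+2/p)$. Hence
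$$\tfrac{\sigma^2}2\|v_k\|^2\ge\tau^2(1-1/p)(1+2/p)\ge\tau^2=\varepsilon_k ,$$
so the first $N$ steps are admissible. Continue with exact steps. Finally,
$$\|v_k\|^2\ge\frac p{3eN}\ge\frac{2\kappa}{9eN}\quad(k\le N),\qquad\|z_0\|^2\le1+\frac1{12e},$$
and the claim follows. $\square$

Since $d_0\le\|z_0\|$, Theorem 3.2 is proved.

## 4 Cycles beyond the Critical Tolerance

When $V=\mathcal H$, condition (2) gives $f(z_k)\le f(z_{k-1})-(1-\sigma^2/2)\|v_k\|^2$. So the residuals tend to zero for all $\sigma<\sqrt2$. A subspace with large $r$ removes almost all of this margin.

**Theorem 4.1.**

(a) *Let $p\ge2$. A run with nonconstant $p$-periodic $\{z_k\}$ requires $\sigma^2\ge p/(p-1)$. If this inequality holds and $r\ge p-1$, such a run exists.*

(b) *Let $J\ge0$ be an integer. If $r\ge49J+3$ and $\sigma^2>1+4(8/9)^J$, there are a polyhedral $f$ and a periodic run whose residuals never vanish.*

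*In particular, if $r=\infty$, then all runs converge weakly for all $f$ with $\mathcal S\neq\emptyset$ if and only if $\sigma\le1$.*

**Remark 4.2.** Additive errors behave differently. Let $1\le r<\infty$ and replace (3) by $\varepsilon_k\le\|v_k\|^2/2+\eta$. Proposition 3.5 gives $\inf_k\|v_k\|^2=O(r\eta)$. The simplex cycle with $p=r+1$ and $\tau^2=p\eta$ has $\|v_k\|^2=2r\eta$. So the tolerable additive excess, relative to the squared target residual, has exact order $1/r$. By (b), the tolerable multiplicative excess is at most exponentially small in $r$.

### 4.1 Proof of Theorem 4.1(a)

Over a period, the $a_k$ sum to zero and so do the $b_k$. Hence (6) and (8) give
$$\sum_kM_{kk}\le\sum_{i,j}M_{ij}=p\sum_k\Phi_k=p\sum_kM_{kk}-\frac p2\sum_k\|v_k\|^2 .$$
Since $M_{kk}\le\sigma^2\|v_k\|^2/2$, we obtain $(p-1)\sigma^2\ge p$. The converse follows from (14). $\square$

### 4.2 Proof of Theorem 4.1(b)

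We build the cycle recursively. At each stage the previous cycle is modulated in amplitude and combined with a much slower one. Below, $h=2\pi/p$, where $p\to\infty$ through multiples of the period already constructed. Error terms are uniform in the indices, and $\bar q$ is the mean of $q_k$ over a period.

**Lemma 4.3.** *Let $B(s,t)$ be a real symmetric trigonometric polynomial of degree at most $L$ in each variable. Suppose that*
$$\beta(d):=\frac1{2\pi}\int_0^{2\pi}B(t+d,t)\,dt=\sum_{l=1}^L\beta_l\cos ld,\qquad\beta_1,\dots,\beta_L>0 .$$
*For small $h$, there is a $p$-periodic sequence in $\mathbb R^{2L+1}$ with $A_{ij}=B(ih,jh)+O(h)$ and $q_k=\beta(0)+O(h)$.*

*Proof.* The polynomial $B(s,t)-\beta(s-t)$ contains only modes $e^{\mathrm i(\mu s+\nu t)}$ with $\mu+\nu\ne0$. So it equals $(\partial_s+\partial_t)C$ for a real symmetric trigonometric polynomial $C$ of degree at most $L$ in each variable. Put
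$$K(s,t)=h^{-2}\Big(1+\sum_{l=1}^L\frac{\beta_l}{l^2}\cos l(s-t)\Big)+h^{-1}C(s,t).$$
For small $h$, the coefficient matrix of $K$ in the basis $1,\cos lt,\sin lt$ is positive definite. Thus $K(s,t)=\langle Z(s),Z(t)\rangle$ for a $2\pi$-periodic curve $Z$ in $\mathbb R^{2L+1}$.

Take $\zeta_k=Z(kh)$. Taylor expansion in (13) gives, at $(s,t)=(ih,jh)$,
$$A_{ij}=\beta(s-t)+(\partial_s+\partial_t)C(s,t)+O(h).$$
In $q_k=K_{kk}-K_{k,k-1}-K_{k-1,k}+K_{k-1,k-1}$, the first part of $K$ contributes $\beta(0)+O(h^2)$. The second part contributes $h^{-1}$ times a mixed second difference of $C$, which is $O(h)$. $\square$

Say that $\mathcal P(n,Q)$ holds if, for every $\eta>0$, some periodic sequence in $\mathbb R^n$ satisfies
$$A_{ij}\ge-1-\eta,\qquad A_{kk}\le q_k+\eta,\qquad\bar q\ge Q-\eta\qquad\forall i,j,k .\tag{16}$$
The sequence $\zeta_k=(-1)^k/2$ proves $\mathcal P(1,1)$.

**Lemma 4.4.** *$\mathcal P(n,Q)$ implies $\mathcal P(n+49,\,9Q/8)$.*

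*Proof.* Let $\alpha(t)=(1+\cos t)/2$, and let
$$F_L(d)=\sum_{|l|<L}\frac{L-|l|}{L^2}e^{\mathrm ild}$$
be the Fejér kernel, normalized so that $F_L(0)=1$. It is nonnegative. Define
$$G(s,t)=\alpha(s)\alpha(t)+\big(1-\alpha(s)\alpha(t)\big)F_{24}(s-t)+F_{25}(s-t).$$
Then $G(s,t)\ge\alpha(s)\alpha(t)$ and $G(t,t)=2$. The mean $\mu$ of $G$ satisfies $\mu\le\frac14+\frac1{24}+\frac1{25}<\frac13$.

The average of $G(t+d,t)$ over $t$ is
$$\tfrac14+\tfrac18\cos d+\big(\tfrac34-\tfrac18\cos d\big)F_{24}(d)+F_{25}(d).$$
In the product term, the coefficient of $e^{\mathrm ild}$ is $\frac58(24-l)/24^2$ for $1\le l\le23$. For $l=24$ it is $-1/(16\cdot24^2)$, which is outweighed by the coefficient $1/25^2$ of $F_{25}$. So Lemma 4.3 applies to $B=G-\mu$ with $L=24$ and $\beta(0)=2-\mu$. Let $\{\xi_k\}\subset\mathbb R^{49}$ be the sequence it provides.

Let $\{\zeta_k\}$ satisfy (16). Put $\alpha_k=\alpha(kh)$ and $\zeta'_k=(\xi_k,\alpha_k\zeta_k)$. The second component has steps $\alpha_kw_k+O(h)$, so
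$$A'_{ij}=G(ih,jh)-\mu+\alpha_i\alpha_jA_{ij}+O(h),\qquad q'_k=2-\mu+\alpha_k^2q_k+O(h).$$
The mean of $\alpha^2$ is $3/8$. Using Riemann sums on each residue class modulo the period of $\zeta$ for the last inequality, we get
$$A'_{ij}\ge-\tfrac13-\eta+O(h),\qquad A'_{kk}\le q'_k+\eta+O(h),\qquad\bar q'\ge\tfrac38(Q-\eta)+O(h).$$
Multiply $\zeta'$ by $\sqrt3$. Taking first $\eta$ and then $h$ small proves the lemma. $\square$

*Proof of Theorem 4.1(b).* By induction, $\mathcal P(49J+1,(9/8)^J)$ holds. Choose a sequence satisfying (16) with $\eta\le1/8$ and $1+4/\bar q\le\sigma^2$.

Put $\gamma_k=2q_k/\bar q$. Its mean is $2$, so there is a periodic real sequence $\{\Xi_k\}$ with $\Xi_k-\Xi_{k-1}=\gamma_k-2$. Append to $\zeta_k$ the two coordinates
$$(2h^{-2}+\Xi_k)^{1/2}(\cos kh,\ \sin kh).$$
Their Gram matrix is $\big(2h^{-2}+\frac12(\Xi_i+\Xi_j)\big)\cos((i-j)h)+O(h^2)$. By (13), the enlarged sequence has
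$$A'_{ij}=A_{ij}+\tfrac12(\gamma_i+\gamma_j)\cos((i-j)h)+O(h),\qquad q'_k=q_k+2+O(h).$$
Take $c_k=\gamma_k/2+3/4$. For small $h$,
$$A'_{ij}+c_i+c_j\ge\tfrac12-\eta+O(h)\ge0,$$
$$A'_{kk}+2c_k\le(1+4/\bar q)\,q_k+\tfrac32+\eta+O(h)\le\sigma^2q'_k .$$
Lemma 3.7, with $\dim\mathcal E=49J+3$, gives a periodic run with $\|v_k\|^2=2q_k'>0$. $\square$

## 5 Applications to Operator Splitting and Nonspreading Mappings

Consider the inclusion $0\in\sum_{i=1}^m\partial f_i(x)$ in $\mathbb R^n$, with $m\ge2$, and assume that it has a solution. Algorithm 4 of [5], run with $\varepsilon$-subgradients, starts from $x_0$ and $y_{1,0}+\dots+y_{m,0}=0$ and iterates
$$u_{i,k}:=x_{k-1}+y_{i,k-1}-\tilde x_{i,k}\in\partial_{\varepsilon_{i,k}}f_i(\tilde x_{i,k}),\qquad\varepsilon_{i,k}\le\tfrac{\sigma^2}2\|\tilde x_{i,k}-x_{k-1}\|^2,$$
$$x_k=\frac1m\sum_i\tilde x_{i,k},\qquad y_{i,k}=u_{i,k}-\frac1m\sum_lu_{l,k}.$$
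Let $d_0$ be the distance from $(x_0+y_{i,0})_i$ to the set of vectors $(x+u_i)_i$ with $u_i\in\partial f_i(x)$ and $\sum_iu_i=0$. Put
$$\rho_k^2=\frac1m\Big\|\sum_iu_{i,k}\Big\|^2+\sum_i\|\tilde x_{i,k}-x_k\|^2 .$$

**Theorem 5.1.** *Let $\sigma\in[0,1]$ and $\kappa=\min\{(1-\sigma^2)^{-1},n,\sqrt N\}$. Then $\{x_k\}$ converges to a solution, and*
$$\min_{k\le N}\rho_k^2\le10^4\kappa\,d_0^2/N$$
*for any number $m$ of blocks. If $m$ is even and $n\ge2$, some instance with $d_0>0$ has $\min_{k\le N}\rho_k^2\ge\kappa\,d_0^2/(39N)$.*

*Proof.* The iteration is a run of Algorithm 1 in $(\mathbb R^n)^m$, for the separable sum of the $f_i$ and the diagonal subspace. There $r=n$ and $\|v_k\|=\rho_k$. Theorems 3.1 and 3.2 give the first two claims.

For the last claim, apply Proposition 3.8 in $\mathbb R^n$ with $\dim V=\lfloor n/2\rfloor\ge n/3$. Let $U=P_V-P_{V^\perp}$. Give half of the blocks the data $(f,\tilde x_k,u_k,y_k)$, and the other half $(f\circ U,U\tilde x_k,Uu_k,-y_k)$. By (5), this is a run of the splitting method, and each block passes its own error test. It has $\rho_k^2=m\|v_k\|^2$ and $d_0^2\le m\|z_0\|^2$. $\square$

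A mapping $T:\mathcal H\to\mathcal H$ is *nonspreading* [9] if
$$2\|Tz-Tz'\|^2\le\|Tz-z'\|^2+\|z-Tz'\|^2\qquad\forall z,z'\in\mathcal H .$$

**Theorem 5.2.** *If $T$ is nonspreading and $T0=0$, then $\|T^Nz-T^{N-1}z\|\le2\|z\|N^{-1/4}$. If $\dim\mathcal H=\infty$, then for every $N\ge2$ there are such a $T$ and a point $z\ne0$ with*
$$\|T^Nz-T^{N-1}z\|\ge\|z\|N^{-1/4}/\sqrt{13}.$$

*Proof.* Taking $z'=0$ shows that $\|Tz\|\le\|z\|$. The orbit satisfies (9), so the random walk argument of Section 3.1 gives the upper bound.

The proof of (9) applies to any two admissible steps, from arbitrary starting points. So any rule that selects one admissible step at each point, with $\sigma=1$, is nonspreading. Take the run of Proposition 3.8 with $\sigma=1$ and $r=\infty$. By (14) and the form of the rotation, $\|z_0\|>\dots>\|z_N\|>0$. Define $Tz_{k-1}=z_k$ for $k\le N$, and let $T$ be the exact step elsewhere. Then $T0=0$, and the lower bound holds with $z=z_0$. $\square$

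## 6 Conclusions

For $\varepsilon$-subgradient errors, the dimension-free range of convergence of the partial inverse method is exactly $\sigma\le1$. On this range we determined the pointwise iteration-complexity up to absolute constants, jointly in the tolerance, the accuracy and the subspace.

We have not decided whether, for a fixed finite $r\ge1$, convergence persists for some $\sigma>1$. Theorem 4.1(b) shows that any such margin is at most exponentially small in $r$.
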